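# Shallow Spiking Neural Networks Require Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-spike networks with a linear response function can emulate ReLU networks with a constant-factor increase in size and depth. We show that the converse fails exponentially, and we determine the trade-off. Consider a spiking network with $d$ inputs and one hidden layer of $k\le d^{0.49}$ excitatory neurons, which classifies an input by comparing its output spike with a deadline. For suitable thresholds and almost all weights, a ReLU network with $L\ge 6$ layers needs $d^{\Theta(1+k/L)}$ neurons to reproduce these decisions under a worst-case input distribution. The lower bound allows arbitrary real weights, and smaller networks do barely better than guessing. Thus $k$ spiking neurons working in parallel are worth $\Theta(k)$ ReLU layers of polynomial size. No spiking network with $k$ non-input neurons is worth more. If firing times must be reproduced exactly, a single spiking neuron already requires $2^{\Omega(d/L)}$ ReLU neurons, and $2^{\Omega(d)}$ neurons in an input-convex network of any depth.

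**Keywords:** Expressivity, Spiking Neural Networks, ReLU Networks, Temporal Coding, Depth Separation, Lower Bounds

## 1 Introduction

Spiking neural networks (SNNs) communicate through events in time. Under time-to-first-spike coding each neuron fires once, and its output is the time at which it does so. A neuron responds only to spikes that reach it before it fires, so the set of synapses taking part in a computation depends on the input. A basic question is whether this mechanism makes SNNs more efficient than conventional artificial neural networks (ANNs).

One direction of the comparison is understood. Stanojevic et al. (2023) and Singh, Fono and Kutyniok (2023) showed that single-spike networks emulate ReLU networks exactly with little overhead. The latter work studies the Spike Response Model with a linear response function and calls the resulting networks LSNNs. For the other direction, it shows that one excitatory neuron with $d$ inputs has $2^d-1$ linear regions. It emulates such a neuron by ReLU networks of size $2^{O(d^3)}$ and logarithmic depth, or of size $O(8^d)$ and linear depth. Its authors suggest that shallow LSNNs can be as expressive as deep ReLU networks, and they ask for lower bounds.

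The known evidence falls short of such bounds. Maass (1997) separated a spiking neuron from sigmoidal networks, but his lower bound is linear in the dimension. Recent work counts the linear regions, or causal pieces, of spiking networks (Dold and Petersen, 2025; Singh, Montúfar and Kutyniok, 2026; Dold, Elbrächter and Petersen, 2026). In high dimension, however, a single ReLU layer of polynomial width also has exponentially many regions. The oscillation argument of Telgarsky (2016) does not apply either, because excitatory LSNNs realize concave functions. Finally, any depth separation must restrict size, since two hidden ReLU layers realize every continuous piecewise linear function (Brunck et al., 2026).

We use a different property of spiking neurons: each one divides by the sum of the weights of the spikes it has received. A ReLU network can reproduce the resulting decisions by clearing these denominators. We prove that it cannot do substantially better.

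**Contributions** We compare the two models as follows.

- **Differences between LSNNs and ReLU-ANNs.**
  - Generic LSNNs with one hidden layer of width $k$, operating in an integrating regime, define classifiers that are exponentially hard for ReLU networks of bounded depth. The bound holds even for classification error close to $1/2$ (Theorem 5). To our knowledge, this is the first superpolynomial separation of shallow LSNNs from ReLU networks of every fixed depth.
  - For exact emulation, one neuron suffices, even with weights $1,2,4,\dots,2^{d-1}$. We also prove bounds that hold at every depth. They are superlinear for general ReLU networks and exponential for input-convex networks (Theorems 9 and 10).
- **Limits of the difference.**
  - The decisions of any LSNN with $n$ non-input neurons can be reproduced, up to arbitrarily small error, by a ReLU network of polynomial size and depth $O(n)$.
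  - For shallow excitatory LSNNs, we match the lower bound at every depth $L\ge6$, up to a constant factor in the exponent (Theorem 6 and Corollary 7).

Measuring the dimension over $\mathbb Q$ of the coefficients that a circuit produces is an idea of Shoup and Smolensky (1997). Krishnan and Mossel (2026) obtained a width–depth bound of the same shape as ours for real-weight ReLU networks that compute a particular real-valued function on the Boolean cube exactly. Classification adds a difficulty, because a classifier may rescale each of its affine pieces by a different unknown factor. Our main technical step is a dimension bound that survives these rescalings and the passage to limits.

**Broader impact** ANN-to-SNN conversion shows that spiking networks can do what ReLU networks do. Our results show that converted networks cover only a small part of what an SNN of comparable size and depth can express. They concern the idealized model with real parameters. The role of precision is discussed in Section 4.

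**Outline** Section 2 fixes the model. Section 3 states the results and sketches the arguments, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2 Spiking neural networks

We write $[d]=\{1,\dots,d\}$, $\sigma(y)=\max(0,y)$ and $\mathbf 1=(1,\dots,1)$.

### 2.1 Spiking neurons with a linear response

We use the model of Singh, Fono and Kutyniok (2023), including their assumptions of an unbounded linear response and positive total incoming weight.

**Definition 1.** An *LSNN* $\Phi$ is a finite directed acyclic graph with $d$ input neurons and, unless stated otherwise, one output neuron. Each synapse $(u,v)$ has a weight $w_{uv}\in\mathbb R$ and a delay $d_{uv}\ge0$. Each non-input neuron $v$ has a threshold $\theta_v>0$ and satisfies $\sum_u w_{uv}>0$. On input $x\in\mathbb R^d$, input neuron $i$ fires at time $x_i$. Every other neuron fires at
$$t_v=\min\{t:P_v(t)\ge\theta_v\},\qquad P_v(t)=\sum_u w_{uv}\,\sigma(t-t_u-d_{uv}).$$
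The firing time of the output neuron is denoted by $t_\Phi(x)$. We call $\Phi$ *excitatory* if all weights are positive.

The *causal set* of $v$ is $C=\{u:t_u+d_{uv}<t_v\}$. The potential has positive slope just before $t_v$, so
$$t_v=\frac{\theta_v+\sum_{u\in C}w_{uv}(t_u+d_{uv})}{Q_v},\qquad Q_v=\sum_{u\in C}w_{uv}>0. \tag{1}$$
A common shift of all inputs preserves every causal set, and
$$t_\Phi(x+\tau\mathbf 1)=t_\Phi(x)+\tau. \tag{2}$$

### 2.2 Realizations and decisions

A *ReLU network* $\Psi$ with $L(\Psi)=L$ layers and widths $N_0=d,N_1,\dots,N_L$ consists of $L$ affine maps with arbitrary real coefficients. Its realization $\mathcal R_\Psi$ is their composition, with $\sigma$ applied between consecutive maps. Its size is $N(\Psi)=\sum_{\ell=0}^L N_\ell$. Unless stated otherwise, $N_L=1$.

**Definition 2.** Fix a reference time $T\in\mathbb R$. The *realization* of an LSNN $\Phi$ is $\mathcal R_\Phi=t_\Phi-T$. The *decision* $h(x)$ of a network of either kind is $1$ if its realization is positive at $x$, and $0$ otherwise. For a Borel probability measure $\mu$ on $\mathbb R^d$, put
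$$\operatorname{err}_\mu(\Psi,\Phi)=\mu\{x:h_\Psi(x)\ne h_\Phi(x)\}.$$

Thus $h_\Phi$ records whether the output spike misses the deadline $T$. Our main lower bound concerns the following networks.

**Definition 3.** A *shallow LSNN of width $k\le d$* has $k$ hidden neurons and one output neuron. Input $i$ is connected to hidden neuron $j$ with weight $w_{ij}$, and hidden neuron $j$ is connected to the output with weight $c_j$. Put
$$w_j(I)=\sum_{i\in I}w_{ij},\qquad \mathcal I=\{I:[k]\subseteq I\subseteq[d]\}.$$
The network is *integrating* if, for each $I\in\mathcal I$, there is a nonempty open set of inputs on which every hidden neuron has causal set $I$ and the causal set of the output neuron is the whole hidden layer.

An LSNN is *generic* if its weights are algebraically independent over $\mathbb Q$.

Almost every choice of weights is generic. Integrating networks are also easy to obtain.

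**Example 4.** Take all weights in $[1,2]$, all delays $0$, hidden thresholds $1$ and output threshold $2$. For $I\in\mathcal I$, let $x_i=0$ on $I$ and $x_i=2$ elsewhere. Hidden neuron $j$ fires at $1/w_j(I)\in(0,1/k]$, and the output potential at time $1/k$ is below $2$. These inequalities are strict where needed, so the causal sets are the same on a neighborhood of $x$. Hence the network is integrating. For an explicit generic instance, take the weights $1+e^{-\sqrt p}$ for distinct primes $p$ and apply the Lindemann–Weierstrass theorem.

## 3 Main results

We first ask a ReLU network to reproduce only the decisions of an LSNN, and only approximately. We then ask for the exact firing times.

### 3.1 Complexity of ReLU-ANNs for reproducing decisions

**Theorem 5.** *Let $r\ge2$ be an integer and let $d\ge 3k^2r\log_2 r$. Let $\Phi$ be a generic, integrating, shallow LSNN of width $k$ with $d$ inputs. There is a compactly supported, absolutely continuous probability measure $\mu$ such that, for every $L$ and every ReLU network $\Psi$ with $L$ layers,*
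$$N(\Psi)<L\,r^{k/L}\quad\Longrightarrow\quad \operatorname{err}_\mu(\Psi,\Phi)\ge\frac12-r^{-k}.$$

For example, $r=2$ and $d=6k^2$ give the lower bound $L\,2^{k/L}$.

**Sketch of proof** The decision boundary of $\Phi$ has a flat piece for each $I\in\mathcal I$. We place $\mu$ in a thin neighborhood of these pieces. A network that beats guessing on arbitrarily thin neighborhoods must, in the limit, reproduce the directions of many of their normals.

All gradients of a ReLU network have their coordinates in the $\mathbb Q$-span of its path products. This span has dimension at most $(N(\Psi)/L)^L$. The normals of $\Phi$ involve the $k$ denominators $w_1(I),\dots,w_k(I)$. After specializing the weights, we show that any choice of rescaling factors yields a polynomial divisible by all $k$ denominators. The coefficients of such a polynomial span a space of dimension at least $r^k$. The details are in Appendices A.1–A.3. ∎

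The next result shows that clearing denominators is also sufficient.

**Theorem 6.** *Let $\Phi$ be an LSNN with $d$ inputs, let $\mu$ be a Borel probability measure, and let $\varepsilon>0$. In each of the following cases there is a ReLU network $\Psi$ with $\operatorname{err}_\mu(\Psi,\Phi)\le\varepsilon$ and the stated complexity. The implied constants are absolute.*

*(a) If $\Phi$ has $n$ non-input neurons, then $L(\Psi)=5n+1$ and $N(\Psi)=O(n(d+n)^2)$.*

*(b) If $\Phi$ is shallow and excitatory of width $k$, and $L\ge6$, then $L(\Psi)\le L$ and*
$$N(\Psi)=O\big(kd^2+k^2d^{\lceil k/(L-5)\rceil}\big).$$

**Sketch of proof** Causal sets can be found by evaluating potentials at arrival times, which needs no division. Instead of dividing by $Q_v$ in (1), we multiply all other quantities by $Q_v$. This preserves the sign of the output. One ReLU layer with $O(d^g)$ neurons multiplies a quantity by $g$ denominators at once. See Appendix A.4. ∎

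Let $N_L(\Phi,\varepsilon)$ be the least $N$ such that, for every $\mu$, some ReLU network with at most $L$ layers and $N$ neurons has error at most $\varepsilon$.

**Corollary 7.** *Fix $\kappa,\varepsilon\in(0,1/2)$. Let $d$ be sufficiently large, and let $\Phi$ be a generic, integrating, excitatory, shallow LSNN of width $k\le d^{1/2-\kappa}$. Then, uniformly in $k$ and $L\ge6$,*
$$N_L(\Phi,\varepsilon)=d^{\Theta(1+k/L)}.$$
*In particular, polynomial size requires depth $\Omega(k)$, and depth $k+5$ suffices.*

**Proof** For large $d$, the integer $r=\lfloor d^\kappa\rfloor$ satisfies the hypothesis of Theorem 5 and $1/2-r^{-k}>\varepsilon$. Since input neurons are counted, $N_L(\Phi,\varepsilon)\ge\max\{d,r^{k/L}\}$. The upper bound follows from Theorem 6(b) and $L-5\ge L/6$. ∎

**Remark 8.** For excitatory $\Phi$, the firing time depends continuously on the weights, and the decision boundary has $\mu$-measure zero. Theorem 5 therefore persists, with $2r^{-k}$ in place of $r^{-k}$, on an open neighborhood of the weights. By Lemma 16 it also holds, with half the size bound, for networks that mix ReLU and Heaviside units.

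### 3.2 Complexity of ReLU-ANNs for reproducing firing times

When the firing time itself is required, the final division cannot be avoided. A single neuron is then already hard to emulate.

**Theorem 9.** *Let $v$ be an excitatory LSNN neuron with $d\ge2$ inputs, weights $w_1,\dots,w_d$, and arbitrary threshold and delays. Let $\Psi$ be a ReLU network with $\mathcal R_\Psi=t_v$ on $\mathbb R^d$.*

*(a) If $v$ is generic, then $N_1\cdots N_{L-1}\ge2^{d-1}$. If $w_i=2^{i-1}$, then $N_1\cdots N_{L-1}=\Omega(2^d/d^2)$. In both cases $N(\Psi)\ge 2^{\Omega(d/L)}$.*

*(b) If $v$ is generic, then $\Psi$ has at least $\binom d2/\log_2(d+1)$ nonzero weights, whatever its depth. A generic, fully connected, excitatory layer with $d$ inputs and $d$ outputs requires $\Omega(d^{3/2}/\sqrt{\log d})$ ReLU neurons, whatever the depth.*

**Sketch of proof** The slopes $w_i/\sum_{l\in I}w_l$ are sums of path products of $\Psi$. For generic weights, many slopes and many products of slopes are linearly independent over $\mathbb Q$. For binary weights, the slopes include the reciprocals of all odd primes below $2^d$. See Appendix A.5. ∎

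By part (a), emulation at logarithmic depth requires size $2^{\Omega(d/\log d)}$. Part (b) rules out exact conversion with linear overhead at any depth.

Since $-t_v$ is convex, it is also natural to emulate it by an *input-convex network* (Amos, Xu and Kolter, 2017). We use the maxout version. It is a sequence of units, each the maximum of two expressions. Each expression, as well as the output, is an affine function of $x$ plus a nonnegative combination of earlier units.

**Theorem 10.** *Let $v$ be an excitatory LSNN neuron whose $d$ weights have pairwise distinct subset sums. Every input-convex network realizing $-t_v$ on $\mathbb R^d$, of any depth and with any real weights, has at least $(2^d-2)/3^{d/2}$ units.*

**Sketch of proof** The affine pieces of $t_v$ have pairwise distinct intercepts. We show by induction that each unit has only one intercept on the regions of $t_v$ where it is affine, after discarding at most $3^{d/2}$ regions per unit. See Appendix A.5. ∎

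Lower bounds for input-convex networks can be derived from extension complexity (Hertrich and Loho, 2024). That method gives only a linear bound here, because $\{(x,t):t\le t_v(x)\}$ is a projection of a polyhedron with $2d+1$ inequalities. Hertrich and Stargalla (2026) proved bounds of $2^{\Omega(n)}$ for functions of $\Theta(n^2)$ variables with small extended formulations. The bound in Theorem 10 is exponential in the size of the formulation itself.

## 4 Discussion

For ReLU networks of polynomial size, the depth needed to match a shallow LSNN is proportional to the width of that LSNN. Together with the known emulation of ReLU networks by LSNNs, this shows that LSNNs are strictly more depth-efficient. The separation needs no inhibition, delays or discontinuities. In Example 4, the positive class is a convex polyhedron.

The proof also identifies what conversion methods leave unused. To implement an affine map, they arrange for all input spikes to arrive before a neuron fires, which makes the denominator in (1) constant. The advantage proved here comes from neurons that fire early, with many possible causal sets.

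**Limitations** Theorem 5 is a statement about real parameters and worst-case distributions. Its measure is concentrated very close to the decision boundary, and we give no explicit margin. High precision is necessary for this theorem. If the weights have polynomially many bits, the products in (6) can be computed by constant-depth threshold circuits of polynomial size (Hesse, Allender and Barrington, 2002). Constant depth then suffices for the decisions. In contrast, Theorems 9(a) and 10 apply to $d$-bit integer weights, but they concern exact emulation.

We do not prove a superpolynomial bound for exact emulation by ReLU networks with both unrestricted depth and unrestricted signs. For decisions, Theorem 6(a) shows that no such bound exists.

## Appendix A. Proofs

**Outline** Section A.1 introduces a complexity measure for sets of directions and bounds it for ReLU networks. Section A.2 bounds it from below for shallow LSNNs, and Section A.3 deduces Theorem 5. Section A.4 proves the upper bounds. Section A.5 treats exact emulation.

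### A.1 The coefficient dimension

**Definition 11.** Let $F$ be a field of characteristic zero and let $X\subseteq\mathbb P^{d-1}(F)$ be finite. The *coefficient dimension* $\operatorname{cdim}X$ is the least dimension of a $\mathbb Q$-subspace $V\subseteq F$ such that every point of $X$ has homogeneous coordinates in $V$.

By a *place* from $F$ to a field $F'$ we mean a ring homomorphism $\varphi:\mathcal O\to F'$ defined on a valuation ring $\mathcal O\supseteq\mathbb Q$ of $F$, whose kernel is the maximal ideal.

Every point of $\mathbb P^{d-1}(F)$ has a representative in $\mathcal O^d$ with nonzero image: divide by a coordinate of least valuation. Two such representatives differ by a unit. Hence $\varphi$ induces a map $\mathbb P^{d-1}(F)\to\mathbb P^{d-1}(F')$.

We use two standard sources of places.

- **(P1)** Let $\mathbb R^*$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. The standard part is a place from $\mathbb R^*$ to $\mathbb R$. It sends the class of a convergent sequence to its limit.
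- **(P2)** Every homomorphism from a subring $A$ with $\mathbb Q\subseteq A\subseteq F$ to $\mathbb C$ extends to a place from $F$ to $\mathbb C$. This is Chevalley's extension theorem (Atiyah and Macdonald, 1969, Lemma 5.19 and Theorem 5.21).

**Lemma 12.** *For every place $\varphi$, we have $\operatorname{cdim}\varphi(X)\le\operatorname{cdim}X$.*

**Proof** Let $V$ attain $\operatorname{cdim}X$. The valuation $\operatorname{val}$ is trivial on $\mathbb Q$, so nonzero elements with distinct valuations are linearly independent over $\mathbb Q$. Thus $V\setminus\{0\}$ takes finitely many values $\delta_1<\dots<\delta_s$. Choose $y_i\in V$ of valuation $\delta_i$, and put
$$V_i=\{y\in V:\operatorname{val}y\ge\delta_i\},\qquad V_{s+1}=\{0\}.$$
The map $y\mapsto\varphi(y/y_i)$ is $\mathbb Q$-linear on $V_i$ and has kernel $V_{i+1}$. The sum $V'$ of the images of these maps therefore has dimension at most $\sum_i\dim(V_i/V_{i+1})=\dim V$.

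Let $g\in V^d\setminus\{0\}$, and let $\delta_i$ be the least valuation of a coordinate of $g$. Then $\varphi(g/y_i)\in(V')^d$ represents $\varphi([g])$. ∎

An *activation pattern* $\alpha$ of a ReLU network declares each hidden neuron active or inactive. Replacing $\sigma$ by the identity at active neurons and by zero at inactive ones gives an affine function $f_\alpha$. We denote its gradient by $g_\alpha$. Finitely many closed polyhedra cover $\mathbb R^d$, and on each of them the realization equals some $f_\alpha$.

A *path product* is the product of the weights along a path from an input to the output. The $i$th coordinate of $g_\alpha$ is the sum of the path products over the paths from input $i$ whose hidden neurons are all active.

**Lemma 13.** *Let $(\Psi_\nu)_{\nu\in\mathbb N}$ be ReLU networks with common widths $N_0,\dots,N_L$. Let $X$ be the set of points $[\bar g_\alpha]$, taken over all patterns $\alpha$ for which $g_{\nu,\alpha}\neq0$ for every $\nu$ and $g_{\nu,\alpha}/\|g_{\nu,\alpha}\|\to\bar g_\alpha$. Then $\operatorname{cdim}X\le N_0N_1\cdots N_{L-1}$.*

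**Proof** Each of the $N_0\cdots N_{L-1}$ paths gives a sequence of path products, and hence an element of $\mathbb R^*$. Let $V$ be the $\mathbb Q$-span of these elements. For each pattern in the statement, the sequence $(g_{\nu,\alpha})_\nu$ defines a nonzero vector in $V^d$. The place (P1) sends its projective class to $[\bar g_\alpha]$. Now apply Lemma 12. ∎

### A.2 The normals of a shallow LSNN

The following lemma is the core of the lower bound.

**Lemma 14.** *Let $r\ge 2$, and let $z_1,\dots,z_k\in\mathbb C^{r-1}$ have jointly algebraically independent coordinates. For $a=(a_1,\dots,a_k)\in(\mathbb C^{r-1})^k$, put $\ell_j(a)=1+z_j\cdot a_j$. Let $V\subseteq\mathbb C$ be a $\mathbb Q$-subspace of finite dimension $D$. Suppose that, for more than a fraction $kD/m$ of the points $a\in\{0,\dots,m-1\}^{k(r-1)}$, the system*
$$\lambda=\ell_j(a)\,\xi_j\qquad(j\in[k]) \tag{3}$$
*has a nonzero solution $(\lambda,\xi_1,\dots,\xi_k)\in V^{k+1}$. Then $D\ge r^k$.*

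**Proof**

**Step 1: The solution can be taken polynomial in $a$.** Choose $\mathbb Q$-bases of $V$ and of $V+\sum_{j,e}z_{je}V$. In these bases, (3) is a homogeneous linear system in $(k+1)D$ rational unknowns. Its entries are affine polynomials in $a$ over $\mathbb Q$, and the $D$ columns belonging to $\lambda$ are constant. Each minor of order $(k+1)D$ thus has degree at most $kD$.

These minors vanish on more than a fraction $kD/m$ of the grid. A nonzero polynomial of degree $\Delta$ vanishes on at most a fraction $\Delta/m$ of it (Schwartz, 1980). Hence they vanish identically, and the system has a nonzero solution over $\mathbb Q(a)$.

Clearing denominators gives polynomials $\lambda(a),\xi_j(a)$ with coefficients in $V$, not all zero, that satisfy (3) in $\mathbb C[a]$. Necessarily $\lambda\neq0$. The $\ell_j$ are pairwise coprime, so their product divides $\lambda$.

Expand the coefficients of $\lambda$ in a basis of $V$. This shows that $\lambda$ lies in the complex span $U$ of linearly independent polynomials $q_1,\dots,q_{D'}\in\mathbb Q[a]$, where $D'\le D$.

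**Step 2: The same space works for every $z$.** For $\zeta\in(\mathbb C^{r-1})^k$, consider the identity
$$\sum_{s=1}^{D'}y_sq_s(a)=h(a)\prod_{j=1}^k(1+\zeta_j\cdot a_j),\qquad \deg h\le\deg\lambda. \tag{4}$$
This is a homogeneous linear system in the $y_s$ and the coefficients of $h$. Its entries are polynomials in $\zeta$ over $\mathbb Q$. By Step 1 it has a nonzero solution at $\zeta=z$. By algebraic independence, all minors whose order is the number of unknowns vanish identically.

Therefore (4) has a nonzero solution over the field $\mathbb Q(\zeta)$ for every $\zeta$. In such a solution $h\ne0$, since the $q_s$ are independent. So $U$ contains a nonzero multiple of $\prod_j(1+\zeta_j\cdot a_j)$ with coefficients in $\mathbb Q(\zeta)$.

**Step 3: A diagonal evaluation matrix.** Choose points $p_{j,e}\in\mathbb C^{r-1}$, for $j\in[k]$ and $e\in[r]$, with jointly algebraically independent coordinates. For $\beta\in[r]^k$, put $p_\beta=(p_{1,\beta_1},\dots,p_{k,\beta_k})$. Let $K_\beta$ be the field generated by the coordinates of all $p_{j,e}$ with $e\neq\beta_j$.

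For each $j$, these $r-1$ points are linearly independent. Hence there is $\zeta_j\in K_\beta^{r-1}$ with
$$1+\zeta_j\cdot p_{j,e}=0\qquad\text{for all }e\ne\beta_j.$$
Step 2 gives a nonzero $\lambda_\beta\in U\cap K_\beta[a]$ divisible by $\prod_j(1+\zeta_j\cdot a_j)$.

If $\beta'\ne\beta$, one of these factors vanishes at $p_{\beta'}$, so $\lambda_\beta(p_{\beta'})=0$. The coordinates of $p_\beta$ are algebraically independent over $K_\beta$, so $\lambda_\beta(p_\beta)\neq0$. The $r^k$ polynomials $\lambda_\beta$ are therefore linearly independent, and $D\ge\dim U\ge r^k$. ∎

For a generic shallow LSNN and $I\in\mathcal I$, define $\gamma(I)\in\mathbb R^d$ by
$$\gamma(I)_i=\begin{cases}\displaystyle\sum_{j=1}^k\frac{c_jw_{ij}}{w_j(I)},& i\in I,\\[2mm]0,& i\notin I.\end{cases} \tag{5}$$
Its coordinates sum to $\sum_jc_j>0$.

**Proposition 15.** *Let $\Phi$, $r$ and $d$ be as in Theorem 5. If $\mathcal J\subseteq\mathcal I$ and $|\mathcal J|\ge r^{-k}|\mathcal I|$, then $\operatorname{cdim}\{[\gamma(I)]:I\in\mathcal J\}\ge r^k$.*

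**Proof** Put $b=\lceil\log_2(kr^{2k})\rceil$ and $m=2^b$. Then $b\le3k\log_2r$, so $k+k(r-1)b\le krb\le d$. We can therefore choose distinct inputs
$$i(j,e,s)\in[d]\setminus[k]\qquad(j\in[k],\ e\in[r-1],\ 0\le s<b).$$

Take $z$ as in Lemma 14. Since $\Phi$ is generic, its weights generate a polynomial ring over $\mathbb Q$ inside $\mathbb R$. Define a homomorphism from this ring to $\mathbb C$ by
$$c_j\mapsto1,\qquad w_{jj}\mapsto1,\qquad w_{i(j,e,s),\,j}\mapsto2^sz_{je},$$
and send all other weights to $0$. By (P2) it extends to a place $\varphi$ from $\mathbb R$ to $\mathbb C$.

For $I\in\mathcal I$, let $a(I)_{je}$ be the sum of $2^s$ over those $s$ with $i(j,e,s)\in I$. If $I$ is uniform on $\mathcal I$, then $a(I)$ is uniform on $\{0,\dots,m-1\}^{k(r-1)}$. Moreover,
$$\varphi(w_j(I))=\ell_j(a(I))\neq0.$$
So $w_j(I)$ is a unit of the valuation ring, and $\varphi$ can be applied to (5). For $j\in[k]$, the $j$th coordinate of $\varphi(\gamma(I))$ is $1/\ell_j(a(I))$. The sum of all its coordinates is $k$.

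Suppose the proposition fails. By Lemma 12, there is a $\mathbb Q$-subspace $V\subseteq\mathbb C$ of dimension $D<r^k$ such that each $I\in\mathcal J$ admits $\lambda\ne0$ with $\lambda\varphi(\gamma(I))\in V^d$. Summing the coordinates gives $\lambda\in V$. The first $k$ coordinates give $\xi_j=\lambda/\ell_j(a(I))\in V$.

Hence (3) has a nonzero solution on at least a fraction $r^{-k}>kD/m$ of the grid. Lemma 14 yields $D\ge r^k$, a contradiction. ∎

### A.3 From normals to classification error

**Proof of Theorem 5**

**Step 1: The measure.** Fix $I\in\mathcal I$. By (2), the open set in Definition 3 may be taken invariant under shifts along $\mathbf 1$. By (1), $\mathcal R_\Phi$ is affine on this set, with gradient $\gamma(I)/\sum_jc_j$. Its zero set there is a nonempty, relatively open subset of a hyperplane $H_I$ with normal $\gamma(I)$. Choose a $(d-1)$-dimensional ball $B_I$ inside that zero set. Then
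$$\mathcal R_\Phi(y+\tau\mathbf 1)=\tau\qquad(y\in B_I,\ \tau\in\mathbb R).$$

Choose $I$ uniformly from $\mathcal I$, then $y$ uniformly from $B_I$, and independently $\tau$ uniformly from $[-\eta,\eta]$. Let $\mu_\eta$ be the law of $y+\tau\mathbf 1$. It is compactly supported and absolutely continuous. We show that it has the required property for all sufficiently small $\eta$.

**Step 2: A sequence of counterexamples.** Suppose not. Then there are $\eta_\nu\to0$ and networks $\Psi_\nu$ that satisfy the size condition and have error below $1/2-r^{-k}$ under $\mu_{\eta_\nu}$.

Only finitely many architectures satisfy the size condition. Indeed, $N(\Psi)\ge d+L$ always holds, whereas $L\ge k\ln r$ implies $Lr^{k/L}\le L+2k\ln r\le L+d$. We may therefore assume that all $\Psi_\nu$ have the same widths. By the AM–GM inequality,
$$N_0N_1\cdots N_{L-1}\le(N(\Psi_\nu)/L)^L<r^k.$$

Let $S_\nu(y)$ be the segment $y+[-\eta_\nu,\eta_\nu]\mathbf 1$. If $h_{\Psi_\nu}$ is constant on $S_\nu(y)$, its conditional error there is exactly $1/2$. Hence it is nonconstant on $S_\nu(y)$ with probability greater than $2r^{-k}$ over $I$ and $y$.

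Divide such a segment into finitely many consecutive closed intervals, on each of which the realization equals some $f_{\nu,\alpha}$. The decision is nonconstant on one of these intervals. The corresponding $f_{\nu,\alpha}$ has nonzero gradient and vanishes somewhere on $S_\nu(y)$.

**Step 3: The limiting directions.** Let $\rho_\nu(I,\alpha)$ be the probability, over $y\in B_I$, that $f_{\nu,\alpha}$ has nonzero gradient and a zero on $S_\nu(y)$. Pass to a subsequence with two properties:

- All $\rho_\nu(I,\alpha)$ converge.
- For each $\alpha$, either $g_{\nu,\alpha}$ is always zero, or it is never zero and $g_{\nu,\alpha}/\|g_{\nu,\alpha}\|\to\bar g_\alpha$.

Let $\mathcal J$ consist of those $I$ for which $\lim_\nu\rho_\nu(I,\alpha)>0$ for some $\alpha$. There are finitely many patterns, so for $I\notin\mathcal J$ the probability of a nonconstant decision on $S_\nu(y)$ tends to zero. Step 2 now gives $|\mathcal J|\ge2r^{-k}|\mathcal I|$.

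Fix $I\in\mathcal J$ and a corresponding pattern $\alpha$. The points $y$ counted by $\rho_\nu(I,\alpha)$ lie in a slab of width $2\eta_\nu\sqrt d$ with normal $g_{\nu,\alpha}$. If $\bar g_\alpha$ had a nonzero component parallel to $H_I$, these slabs would meet $H_I$ in slabs of width $O(\eta_\nu)$. Then $\rho_\nu(I,\alpha)$ would tend to zero. Consequently $[\bar g_\alpha]=[\gamma(I)]$.

Lemma 13 yields $\operatorname{cdim}\{[\gamma(I)]:I\in\mathcal J\}<r^k$. This contradicts Proposition 15. ∎

### A.4 Reproducing decisions by ReLU networks

We describe the constructions as programs that run in rounds. Each operation takes affine combinations of the results of the previous round, or of the inputs in the first round. It is one of the following:

- a copy of $y$;
- the value $\sigma(y)$;
- a test $H(y)$, equal to $1$ if $y>0$ and to $0$ otherwise;
- a product $y\,s_1\cdots s_g$, where the $s_i$ always take values in $\{0,1\}$.

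The output is an affine combination of the results of the last round.

**Lemma 16.** *A program with $R$ rounds and $B$ operations in total gives ReLU networks $\Psi_K$, $K\in\mathbb N$, with $R+1$ layers and at most $2B+d+1$ neurons. For each $x$, the value $\mathcal R_{\Psi_K}(x)$ equals the output of the program for all sufficiently large $K$.*

**Proof** We have $y=\sigma(y)-\sigma(-y)$. If $y\le0$ or $y\ge1/K$, then $H(y)=\sigma(Ky)-\sigma(Ky-1)$. If $|y|\le K$, then
$$y\,s_1\cdots s_g=\sigma\Big(y-K\sum_i(1-s_i)\Big)-\sigma\Big(-y-K\sum_i(1-s_i)\Big).$$
For fixed $x$ the program produces finitely many values, so all these conditions hold for large $K$. Induction over the rounds proves the claim. ∎

By dominated convergence, $\Psi_K$ differs from the program on a set whose $\mu$-measure tends to zero. It therefore suffices to give programs whose output is positive exactly when $\mathcal R_\Phi$ is. We use the classical device of keeping numerators and denominators separate; see, for example, Koiran (1997).

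**Proof of Theorem 6**

(a) Process the neurons in topological order. Maintain a number $Z>0$ and the values $X_u=Zt_u$ for all neurons processed so far. Initially $Z=1$ and $X_i=x_i$.

Let $v$ be the next neuron. For each presynaptic neuron $u$, put $A_u=X_u+d_{uv}Z$. The potential $P_v$ vanishes before the first arrival and is affine between consecutive arrivals. Hence $u$ belongs to the causal set exactly when $P_v<\theta_v$ at every arrival time up to and including that of $u$. We use five rounds, copying values as needed.

1. Compute $\sigma(A_u-A_{u'})$ and $H(A_{u'}-A_u)$ for all pairs $u,u'$.
2. Compute $b_u=H\big(\theta_vZ-\sum_{u'}w_{u'v}\sigma(A_u-A_{u'})\big)$.
3. Compute $b_{uu'}=\sigma\big(1-b_{u'}-H(A_{u'}-A_u)\big)$.
4. Compute $s_u=1-H\big(\sum_{u'}b_{uu'}\big)$.
5. Compute the products of each $s_u$ with $A_u$, with $Z$, and with every stored $X_{u'}$.

Here $b_{uu'}=1$ exactly when $u'$ arrives no later than $u$ and the potential is at least $\theta_v$ at that time. Thus $s_u$ indicates the causal set, and $Q_v=\sum_uw_{uv}s_u$. The new values
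$$Z'=Q_vZ,\qquad X'_{u'}=Q_vX_{u'},\qquad X'_v=\theta_vZ+\sum_uw_{uv}s_uA_u$$
are affine combinations of the results of round 5. They satisfy the invariant by (1).

Each round has $O((d+n)^2)$ operations. After $5n$ rounds, output $X_{\rm out}-TZ=Z\,\mathcal R_\Phi(x)$.

(b) Let $A_{ij}=x_i+d_{ij}$ be the arrival times at hidden neuron $j$. Let $\theta_j$ be its threshold, $d_j$ its delay to the output, and $\theta$ the output threshold. All potentials are nondecreasing. Two rounds with $O(kd^2)$ operations therefore give the causal indicators
$$s_{ij}=H\Big(\theta_j-\sum_lw_{lj}\sigma(A_{ij}-A_{lj})\Big).$$
Put $Q_j=\sum_iw_{ij}s_{ij}>0$. Two more rounds give
$$U_j=\sigma\Big(\sum_iw_{ij}s_{ij}(T-d_j-A_{ij})-\theta_j\Big)=Q_j\,\sigma(T-d_j-t_j).$$
The output neuron fires after $T$ exactly when its potential at time $T$ is below $\theta$. This is equivalent to
$$\theta\prod_{l=1}^kQ_l-\sum_{j=1}^kc_jU_j\prod_{l\ne j}Q_l>0. \tag{6}$$

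Put $g=\lceil k/(L-5)\rceil$. For $G\subseteq[k]$ with $|G|\le g$, the expansion
$$y\prod_{l\in G}Q_l=\sum_{(i_l)\in[d]^G}\Big(\prod_{l\in G}w_{i_ll}\Big)\,y\prod_{l\in G}s_{i_ll}$$
needs one round and at most $d^g$ operations. All $k+1$ terms of (6) are thus obtained in $\lceil k/g\rceil\le\min\{k,L-5\}$ further rounds. Each has $O(kd^g)$ operations, including the copies of the $s_{ij}$. Lemma 16 gives the stated bounds. ∎

### A.5 Exact emulation of firing times

Delays of a single neuron can be absorbed by translating its inputs, so we take them to be zero. Write $w(I)=\sum_{i\in I}w_i$ and $p_i=-(\theta/w_i)e_i$, where $e_i$ is the $i$th unit vector. For nonempty $I\subseteq[d]$, put
$$R_I=\operatorname{conv}\{p_i:i\in I\}+\operatorname{cone}\{e_j:j\notin I\}+\mathbb R\mathbf 1.$$
This is a convex set with nonempty interior. At a point of $R_I$ whose last summand is $\tau\mathbf 1$, the potential reaches $\theta$ at time $\tau$. Hence
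$$t_v(x)=\frac{\theta+\sum_{i\in I}w_ix_i}{w(I)}\qquad(x\in R_I). \tag{7}$$

**Proof of Theorem 9** By (7), each slope $w_i/w(I)$ with $i\in I$ is a coordinate of some $g_\alpha$. It is therefore the sum of a subset of the $\Pi=N_1\cdots N_{L-1}$ path products that start at input $i$.

For generic weights we use the following fact.

$(*)$ The $2^{i-1}$ numbers $w_i/(w_i+w(J))$, $J\subseteq[i-1]$, are linearly independent over $\mathbb Q(w_1,\dots,w_{i-1})$.

Indeed, after division by $w_i$ they are rational functions of $w_i$ with distinct simple poles.

(a) For generic weights, $(*)$ with $i=d$ gives $\Pi\ge2^{d-1}$.

For $w_i=2^{i-1}$, the slopes with respect to $x_1$ include $1/q$ for every odd prime $q<2^d$. By Chebyshev's estimate there are $m=\Omega(2^d/d)$ such primes. Their reciprocals have $2^m$ distinct subset sums. Each of these sums is a combination of the $\Pi$ path products with coefficients in $\{0,\dots,m\}$. Thus $2^m\le(m+1)^\Pi\le 2^{d\Pi}$, and $\Pi\ge m/d$.

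(b) Suppose $\Psi$ has $M$ nonzero weights. Each slope is an integer polynomial in these weights, of degree at most one in each. All products of $d$ slopes therefore lie in the $\mathbb Q$-span of $(d+1)^M$ monomials. By induction using $(*)$, the $2^{\binom d2}$ products
$$\prod_{i=1}^d\frac{w_i}{w_i+w(J_i)},\qquad J_i\subseteq[i-1],$$
are linearly independent over $\mathbb Q$. Hence $M\log_2(d+1)\ge\binom d2$.

For a layer with $d$ outputs, multiply one such product for each output neuron. These factors involve disjoint sets of algebraically independent weights. We obtain $2^{d\binom d2}$ linearly independent products of $d^2$ slopes, so
$$M\log_2(d^2+1)\ge d\binom d2.$$
The claim follows from $M\le N(\Psi)^2$. ∎

**Proof of Theorem 10** After changing signs, the units are concave functions $g_s=\min(f_s^1,f_s^2)$ for $s\in[S]$. Each $f_s^e$, as well as $t_v$, is an affine function plus a nonnegative combination of earlier units.

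**Step 1: Intercepts satisfy a linear equation.** For a continuous piecewise linear function $g$, the limit $g^\infty(y)=\lim_{\tau\to\infty}g(x+\tau y)/\tau$ does not depend on $x$. Suppose that $g(x)=\beta+\omega\cdot x$ on $R_I$. We call $\beta$ the *intercept* of $g$ on $R_I$. Then
$$\omega_j=g^\infty(e_j)\ \ (j\notin I),\qquad\sum_{i=1}^d\omega_i=g^\infty(\mathbf 1),\qquad \beta w_i=w_ig(p_i)+\theta\omega_i\ \ (i\in I).$$
Summing the last identity over $I$ gives
$$\beta\,w(I)=A_g(I):=\sum_{i\in I}w_ig(p_i)+\theta g^\infty(\mathbf 1)-\theta\sum_{j\notin I}g^\infty(e_j).$$
The function $A_g$ is affine in the indicator vector $\chi_I$.

**Step 2: Two intercepts cannot both be common.** Let $\beta_1\ne\beta_2$, and put $\mathcal F_e=\{I:A_g(I)=\beta_ew(I)\}$. Suppose that $\chi_I-\chi_{I'}=\chi_J-\chi_{J'}$ with $I,I'\in\mathcal F_1$ and $J,J'\in\mathcal F_2$. Then
$$\beta_1\big(w(I)-w(I')\big)=\beta_2\big(w(I)-w(I')\big).$$
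So $w(I)=w(I')$, which forces $I=I'$ and $J=J'$. The map $(I,J)\mapsto\chi_I-\chi_J\in\{-1,0,1\}^d$ is therefore injective on $\mathcal F_1\times\mathcal F_2$. As in the standard count for uniquely decodable code pairs, one of the two families has at most $3^{d/2}$ members.

**Step 3: Induction over the units.** We discard at most $3^{d/2}$ sets $I$ per unit and maintain the following property. Each unit treated so far has one fixed intercept on all remaining regions $R_I$ on which it is affine.

If a sum of concave functions is affine on a convex set, then so is each summand. The property therefore extends to $f_s^1$ and $f_s^2$. Call their fixed intercepts $\beta_1$ and $\beta_2$.

Suppose $g_s$ is affine on a remaining region $R_I$. At an interior point, $g_s$ agrees with some $f_s^e$. On $R_I$, the difference $f_s^e-g_s$ is concave and nonnegative and has an interior zero. It thus vanishes on all of $R_I$, and the intercept of $g_s$ is $\beta_1$ or $\beta_2$. If these differ, discard the smaller of the two families from Step 2 for $g=g_s$. By Step 1, only one intercept remains.

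At the end, $t_v$ has the same intercept on all remaining regions. By (7), its intercepts $\theta/w(I)$ are pairwise distinct, so at most one of the $2^d-1$ regions remains. Hence $S\cdot3^{d/2}\ge2^d-2$. ∎
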